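\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}

\title{Wide Deep Neural Networks Have No Confined Points:\\A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a one-page proof of Lederer's theorem that empirical-risk minimization over wide deep networks, with or without constraints, has no confined points.
The proof prunes all neurons at the same time, and its only tools are convexity and the linear dependence of $n+1$ vectors in~$\R^n$.
It covers the theorem in full, lowers the required width, and yields descent paths of four line segments at every depth.
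A separate example shows that the exponential growth of the width with the depth cannot be avoided.
\end{abstract}

\section{Introduction}

Training a neural network is a nonconvex problem, but the problem tends to become easier as the network becomes wider.
One way to explain this effect is to construct paths in the parameter space along which the objective stays small.
\citet{Freeman17} construct such paths for shallow ReLU networks;
\citet{Venturi19} exclude spurious valleys in wide shallow networks;
\citet{Haeffele17} and \citet{Wang22} obtain descent paths for regularized problems;
\citet{Nguyen19} proves that unconstrained pyramidal networks with a wide first layer have connected sublevel sets;
and \citet{Kuditipudi19} connect deep networks that are stable under dropout.

Each of these results restricts the depth, the activation, the architecture, or the starting point.
\citet{Lederer20} asks only for width.
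He proves that with $n$~samples, $m$~outputs, and $l$~hidden layers of width at least $2m(n+1)^l$, there are no \emph{confined points}: from everywhere, some path reaches a global minimum without ever going uphill.
The theorem admits every convex loss, every elementwise activation, and a class of possibly nonconvex constraints.

His proof, the only one we know of, has a clear plan:
thin out two networks by Carath\'eodory's theorem, place them side by side, and interpolate the output layer.
Carrying out the plan takes three path relations, two families of block parameters, five lemmas, three propositions, and a corollary.
Most of the work lies in an induction from the output to the input.
Each of its steps sparsifies the rows that survived the previous step, permutes the neurons into a block, erases the rest, and checks the network and the constraint again.

In this paper, we keep the plan but remove that induction and the machinery around it.
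The idea is to sparsify \emph{every} neuron, whether it matters or not, while preserving the values of \emph{all} neurons on the data.
With these values held fixed, the neurons no longer interact, and each row of weights faces its own linear system.
Hence, a single line segment prunes the entire network.
Only afterwards do we ask which neurons matter, and the answer is a count.
No block shapes are needed, because the target network serves only as a blueprint and can be renumbered to fit into whichever neurons are free.

\paragraph{Guide to the paper}
Section~\ref{sec:main} states the results, and Section~\ref{sec:discussion} relates them to earlier work.
Sections~\ref{sec:concepts} and~\ref{sec:aux} present the ingredients of the main theorem.
Its complete proof, which quotes no other result, is Appendix~\ref{app:proofs}.
Appendix~\ref{app:example} contains the example and is not needed for that proof.

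\section{Framework and Main Result}\label{sec:main}

This section recalls the framework of \citet[Section~2.1]{Lederer20}, without any added assumption, and states the theorem in a slightly stronger form.

\subsection{Networks, Losses, and Constraints}\label{sec:setup}

A \emph{parameter} is a tuple $\Theta=(\Theta^l,\dots,\Theta^0)$ of matrices $\Theta^j\in\R^{p^{j+1}\times p^j}$.
Here, $p^0=d$ is the input dimension, $p^{l+1}=m$ is the output dimension, and $p^1,\dots,p^l$ are the widths of the hidden layers (the superscripts are indices).
The corresponding network is
\[
  g_\Theta[x]:=\Theta^lf^l\bigl[\Theta^{l-1}\cdots f^1[\Theta^0x]\bigr]\,,
\]
where the activations $f^1,\dots,f^l:\R\to\R$ are applied entrywise.
They are arbitrary; in particular, they need not be continuous or vanish at zero.
The $k$th row of $\Theta^{j-1}$ holds the incoming weights of the $k$th neuron of layer~$j$, and we call it the \emph{row} of that neuron.

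We fix data $(x_1,y_1),\dots,(x_n,y_n)\in\R^d\times\R^m$ and collect the inputs in $X:=(x_1,\dots,x_n)\in\R^{d\times n}$.
The forward pass on the data is
\begin{equation}\label{eq:forward}
  H^0:=X\,,\qquad H^j:=f^j[\Theta^{j-1}H^{j-1}]\ \ \text{for }j\in\{1,\dots,l\}\,,\qquad g_\Theta[X]=\Theta^lH^l\,.
\end{equation}
The rows of $H^j\in\R^{p^j\times n}$ are the \emph{values} of the neurons of layer~$j$, and $g_\Theta[X]\in\R^{m\times n}$ is the \emph{output}.

Given a loss $\ell:\R^m\times\R^m\to\R$ that is convex in its first argument, the objective function is
\[
  L[\Theta]:=\sum_{i=1}^n\ell\bigl[g_\Theta[x_i],y_i\bigr]\,.
\]
Thus, $L[\Theta]=F[g_\Theta[X]]$ for a convex function $F:\R^{m\times n}\to\R$.
We minimize $L$ over the set~$\M$ of all parameters that satisfy
\[
  a\|w\|_1\le1\ \text{ for every row $w$ of }\Theta^1,\dots,\Theta^l\,,\qquad
  b\|w\|_q\le1\ \text{ for every row $w$ of }\Theta^0\,,
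\]
where $a,b\in[0,\infty)$ and $q\in(0,\infty]$ are fixed.
The choice $a=b=0$ removes the constraints, and $q<1$ allows for nonconvex ones.

\subsection{Descent to a Global Minimum}\label{sec:result}

The following notion is due to \citet[Section~2.2]{Lederer20}.

\begin{definition}[Confined points]
A \emph{descent path} is a continuous map $h:[0,1]\to\M$ for which $t\mapsto L[h[t]]$ is nonincreasing.
A parameter $\Theta\in\M$ is a \emph{confined point} if no descent path leads from~$\Theta$ to a global minimum of~$L$ over~$\M$.
\end{definition}

The definition presupposes that a global minimum exists, since every parameter would otherwise be confined.
Accordingly, Lederer's proof starts by fixing such a minimum.
We make this convention explicit and also cover the case where the infimum is not attained.

\begin{theorem}[No confined points]\label{thm:main}
In the framework of Section~\ref{sec:setup}, suppose that
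\begin{equation}\label{eq:width}
  p^j\ge 2mn^{l+1-j}\qquad\text{for all }j\in\{1,\dots,l\}\,.
\end{equation}
Then, for all $\Theta,\Gamma\in\M$, a descent path of at most four line segments leads from~$\Theta$ to a parameter whose objective value is at most~$L[\Gamma]$.
In particular, if $L$ attains its minimum over~$\M$, there are no confined points.
\end{theorem}

\noindent
Condition~\eqref{eq:width} holds whenever $\min\{p^1,\dots,p^l\}\ge2m(n+1)^l$.
Hence, Theorem~\ref{thm:main} contains the main theorem of \citet{Lederer20}.
It also lets the layers narrow toward the output, down to $2mn$~neurons in the last hidden layer.

\citet[Sections~2.2 and~5]{Lederer20} leaves open whether the width has to be exponential in the depth.
In the generality of the theorem, it does.

\begin{theorem}[Exponential width is necessary]\label{thm:lower}
Let $d=n=q=2$ and $m=a=b=1$, and let $\ell$ be the absolute-deviation loss.
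For every $l\ge1$, there are data and a continuous, nondecreasing activation $f^1=\dots=f^l$ with the following property:
if $2^{l-1}\le p^1=\dots=p^l<2^l$, then $L$ attains its minimum over~$\M$ and has a confined point.
\end{theorem}

\noindent
In the same setting, Theorem~\ref{thm:main} excludes confined points from width~$2^{l+1}$ on.
So the short proof loses at most a factor of two there.

\section{Underlying Ideas}\label{sec:concepts}

This section introduces the two steps behind Theorem~\ref{thm:main}.
We first show how to pass between networks that use different neurons.
We then show that every network can be made to use few neurons.

\subsection{Live Neurons}

We need only one notion, which says what it means to use a neuron.

\begin{definition}[Live neurons]
Fix a parameter.
The $m$ output neurons are \emph{live}, and a hidden neuron is \emph{live} if some live neuron of the next layer gives it a nonzero weight.
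\end{definition}

\noindent
The other neurons do not influence the output, so that their rows can be overwritten.

\begin{proposition}[Overwriting]\label{prop:overwrite}
Let $A,B\in\M$, and suppose that no hidden neuron is live for both.
Then, there is a path of three line segments in~$\M$ that starts at~$A$, has the output $g_A[X]$ on the first two segments, and has the output $(1-t)g_A[X]+tg_B[X]$, $t\in[0,1]$, on the third.
\end{proposition}

\noindent
The output thus moves along a straight line, on which the objective is convex.

\subsection{Simultaneous Pruning}

The second step frees the neurons that the first step needs.

\begin{proposition}[Pruning]\label{prop:prune}
For every $\Theta\in\M$, a line segment in~$\M$ with constant output leads from~$\Theta$ to a parameter that has at most $mn^{l+1-j}$ live neurons in each hidden layer~$j$.
\end{proposition}

\noindent
Under Condition~\eqref{eq:width}, a pruned network therefore occupies at most half of each hidden layer.

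\section{Auxiliary Result}\label{sec:aux}

Pruning rests on a standard variant of the theorem of \citet{Caratheodory11}, which is familiar from basic solutions in linear programming.

\begin{lemma}[Sparse rows]\label{lem:sparse}
For every $H\in\R^{p\times n}$ and every row vector $w\in\R^p$, there is a row vector $w'\in\R^p$ with at most $n$ nonzero entries such that $w'H=wH$ and $\|w'\|_1\le\|w\|_1$.
\end{lemma}

\noindent
On $n$ samples, a neuron thus never needs more than $n$ incoming connections.
We include the usual proof.

\section{Discussion}\label{sec:discussion}

We have reduced Lederer's theorem to one linear system per neuron and a count.
The simplification comes from preserving more: fixing all neuron values, rather than only those that reach the output, makes the layers independent of each other.

The individual moves are known.
Removing neurons along linear dependencies appears in \citet{Haeffele17}, \citet{Nguyen19}, and \citet{Wang22}.
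Applying Carath\'eodory's theorem row by row to respect the constraints of a deep network is Lederer's idea, and so is the resulting exponential count.
Writing a second network into idle neurons and then interpolating the output layer appears in \citet{Freeman17}, \citet{Kuditipudi19}, and \citet{Lederer20};
Proposition~\ref{prop:overwrite} is a version of this device that needs no block structure.
The nearest relative of our single pruning segment is in \citet{Kuditipudi19}, who move all layers at once toward a random dropout network.
Their segment preserves the loss only approximately and requires a noise-stable starting point, whereas Proposition~\ref{prop:prune} is exact and holds everywhere in~$\M$.

Our results have two limits.
First, we treat only the main theorem of \citet{Lederer20} and not his supplementary statements, such as the sharper bound for linear activation or the connectedness of the global minima.
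Second, the activation in Theorem~\ref{thm:lower} is tailored to the depth.
The example therefore does not decide whether a fixed activation, such as ReLU, permits much narrower networks.

\newpage
\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
We prune both networks and write the second one into the free neurons of the first.
Let $A$ and~$B$ be the parameters that Proposition~\ref{prop:prune} yields for $\Theta$ and~$\Gamma$, respectively.
By~\eqref{eq:width}, each of them has at most $p^j/2$ live neurons in hidden layer~$j$.
Renumbering the neurons of that layer in~$B$, that is, permuting the rows of~$B^{j-1}$ and the columns of~$B^j$ alike, affects neither the output nor the constraints.
We renumber them such that no hidden neuron is live for both $A$ and~$B$.
This requires no path, since we use only that $B\in\M$ and $g_B[X]=g_\Gamma[X]$.

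Now follow the segment from~$\Theta$ to~$A$ and then the three segments of Proposition~\ref{prop:overwrite}.
The objective is constant up to the last segment, on which it equals
\[
  \varphi[t]:=F\bigl[(1-t)g_\Theta[X]+tg_\Gamma[X]\bigr]\,.
\]
The function $\varphi$ is finite and convex on~$\R$, hence continuous.
Stop at a minimizer~$t^*$ of~$\varphi$ over~$[0,1]$.
For $0\le s\le t\le t^*$, convexity gives $\varphi[t]\le\max\{\varphi[s],\varphi[t^*]\}=\varphi[s]$.
We thus have a descent path, and its final value is $\varphi[t^*]\le\varphi[1]=L[\Gamma]$.
For the last claim, let $\Gamma$ be a global minimum.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:overwrite}}

\begin{proof}
The point is that live neurons read only from the inputs and from other live neurons.
Hence, a parameter that agrees with~$A$ in the rows of all neurons that are live for~$A$ has the output~$g_A[X]$, and likewise for~$B$.

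Start at~$A$, and consider the hidden neurons that are live for~$B$.
On the first segment, shrink their rows to zero.
On the second, grow these rows from zero to the corresponding rows of~$B$.
Scaling a row by a factor in $[0,1]$ preserves its constraint, also for $q<1$, so that we stay in~$\M$.
No neuron that is live for~$A$ is touched, so that the output stays~$g_A[X]$.

On the third segment, move the last matrix along $(1-t)A^l+tB^l$.
We stay in~$\M$ by the convexity of the $\ell_1$-norm.
The output is affine in~$t$ and equals $g_A[X]$ at $t=0$.
It equals $g_B[X]$ at $t=1$, because all neurons that are live for~$B$ then have their rows from~$B$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:prune}}

\begin{proof}
We hold the values $H^1,\dots,H^l$ of~$\Theta$ fixed.
Set $A^0:=\Theta^0$, and for $j\in\{1,\dots,l\}$, obtain $A^j$ by applying Lemma~\ref{lem:sparse} with $H=H^j$ to every row of~$\Theta^j$.
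Each parameter $\Psi=(1-t)\Theta+tA$, $t\in[0,1]$, lies in~$\M$ by the convexity of the $\ell_1$-norm, and it satisfies
\[
  \Psi^jH^j=\Theta^jH^j\qquad\text{for all }j\in\{0,\dots,l\}\,.
\]
Hence, the forward pass~\eqref{eq:forward} of~$\Psi$ reproduces $H^1,\dots,H^l$ and the output of~$\Theta$.

Every row of $A^1,\dots,A^l$ has at most $n$ nonzero entries.
So each hidden layer of~$A$ has at most $n$~times as many live neurons as the next layer, and layer $l+1$ has~$m$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sparse}}

\begin{proof}
Among all $w'$ with $w'H=wH$ and $\|w'\|_1\le\|w\|_1$, take one with the fewest nonzero entries.
Suppose that there are more than~$n$.
The corresponding rows of~$H$ are then linearly dependent, so that $vH=0$ for some $v\ne0$ that vanishes wherever $w'$ does.
After replacing $v$ by~$-v$ if necessary, we have $c:=\sum_i\operatorname{sign}[w'_i]v_i\ge0$.
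The summands are not all zero, so that one of them is positive.
Hence, there is a smallest $t>0$ for which $w'-tv$ has more zero entries than~$w'$.
No entry has changed its sign by then, so that $\|w'-tv\|_1=\|w'\|_1-tc\le\|w\|_1$.
Since $(w'-tv)H=wH$, this contradicts the choice of~$w'$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:example}

\begin{proof}
We design the activation such that the best network and the runner-up are binary trees, and such that a descent from one to the other would have to hold both trees at once.

Take $x_1:=(1,0)^\top$, $x_2:=(0,1/2)^\top$, and $y_1:=y_2:=1$.
The value of a neuron and its preactivation (its value before the activation is applied) are points of~$\R^2$, which we compare coordinatewise.
The possible preactivations in the first layer form the ellipse $D:=\{z:z_1^2+4z_2^2\le1\}$.

\emph{Step~1: Geometry.}
Set $N:=2^l$, fix angles $\arctan[1/2]>\alpha_1>\dots>\alpha_{2N}>0$, and consider the boundary points
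\[
  P_k:=(c_k,s_k):=\bigl(\cos[\alpha_k],\tfrac12\sin[\alpha_k]\bigr)
\]
of~$D$.
The $c_k$ increase, the $s_k$ decrease, and the sums $\lambda_k:=c_k+s_k$ decrease, all of them strictly.
Moreover, $s_1<1/2<c_1$ and $\lambda_k>1$.
Set $Q_1:=(s_1,s_1)$ and $Q_k:=(c_{k-1},s_k)$ for $2\le k\le2N$.
Then, $Q_k\le P_k$, $Q_k\ne P_k$, and each $Q_k$ has a coordinate sum smaller than~$\lambda_2$.
The midpoints $M_k:=(u_k,v_k):=(P_{2k-1}+P_{2k})/2$, $k\in\{1,\dots,N\}$, satisfy
\begin{equation}\label{eq:chain}
  0<v_N<\dots<v_1<1/2<u_1<\dots<u_N\,.
\end{equation}

Let $K_r\subset D$ be the convex hull of all~$Q_i$, all $P_i$ with $i\ne r$, and all points that arise from these by changing signs of coordinates.
The sets $D$ and~$K_r$ are compact, convex, and invariant under sign changes.
Hence, if one of them contains~$z$, it contains every $z'$ with $0\le z'\le z$.

The line through $P_{2k-1}$ and~$P_{2k}$ has a normal vector with positive entries.
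It cuts off only the short boundary arc between these two points, so that all other~$P_i$, all~$Q_i$, and all reflected points lie strictly below it.
Thus, $M_k\notin K_{2k-1}\cup K_{2k}$.
Also, with $v_0:=u_1$, we have $(u_k,v_{k-1})\notin D$, because this point exceeds $P_{2k-1}$ in both coordinates.
Choose $\eps>0$ smaller than all gaps in~\eqref{eq:chain} and so small that, for all~$k$, both facts persist when $(\eps,\eps)$ is subtracted from the two points.

Say that $z$ has \emph{type} $k\in\{1,\dots,N\}$ if $z\ge M_k-(\eps,\eps)$.
By the choice of~$\eps$,
\begin{enumerate}
\item[(i)] no point of $K_{2k-1}\cup K_{2k}$ has type~$k$;
\item[(ii)] if $z\in D$ and $z_1\ge u_k-\eps$, then $z_2<v_{k-1}-\eps$.
\end{enumerate}
By~(ii), a point of~$D$ has at most one type.

\emph{Step~2: Activation.}
Let $f$ be the continuous function that is zero up to $v_N-\eps$, is affine on each interval $[v_k-\eps,v_k]$ and $[u_k-\eps,u_k]$, is locally constant elsewhere, and satisfies $f[v_k]=s_k$ and $f[u_k]=c_k$ for $k\in\{1,\dots,N\}$.
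This function is nondecreasing, and $f[M_k]=P_k$.
We claim that for every $z\in D$,
\begin{enumerate}
\item[(iii)] $0\le f[z]\le Q_i$ for some~$i$, or $z$ has a type~$k$ and $0\le f[z]\le P_k$.
\end{enumerate}
If $z_1<u_1-\eps$, then $f[z]\le Q_1$, because also $z_2\le1/2<u_1-\eps$.
Otherwise, let $k$ be the largest index with $z_1\ge u_k-\eps$.
Then, $f[z_1]\le c_k$, and (ii) gives $f[z_2]\le s_k$.
If $z$ does not have type~$k$, then $z_2<v_k-\eps$ and, therefore, $f[z]\le(c_k,s_{k+1})=Q_{k+1}$.
This proves~(iii).

\emph{Step~3: Branching.}
The type of a hidden neuron is the type of its preactivation.
Since the rows of $\Theta^1,\dots,\Theta^l$ have $\ell_1$-norm at most one, a symmetric convex set that contains the values of a hidden layer also contains the preactivations of the next layer.
By~(iii), all preactivations, all values, and the output~$z$ thus lie in~$D$, and $L=2-z_1-z_2$.
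Again by~(iii), the values of a hidden layer without a neuron of type~$r$ lie in~$K_r$.
In view of~(i), a neuron of type~$k$ in a layer $j\in\{2,\dots,l\}$ thus requires neurons of both types $2k-1$ and~$2k$ in layer $j-1$.

Let $E_k$ be the closed set of all $\Theta\in\M$ that have a neuron of type~$k$ in layer~$l$.
A parameter in $E_1\cap E_2$ would have neurons of all types $1,\dots,2^l$ in its first layer.
Since $p^1<2^l$, the sets $E_1$ and~$E_2$ are disjoint.
Moreover, (iii) bounds the coordinate sums of the values in layer~$l$, and hence that of the output, which gives
\begin{equation}\label{eq:levels}
  L\ge2-\lambda_2\ \text{ on }\M\setminus E_1\,,\qquad L>2-\lambda_2\ \text{ on }\M\setminus(E_1\cup E_2)\,.
\end{equation}

\emph{Step~4: Confinement.}
For $k\in\{1,2\}$, we build a parameter $\Theta_k\in E_k$ whose layer~$j$ contains the $2^{l-j}$ preactivations $M_i$ with $2^{l-j}(k-1)<i\le2^{l-j}k$.
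In the first layer, the row $(u_i,2v_i)$ produces~$M_i$.
In the later hidden layers, weights~$1/2$ on the values $P_{2i-1}$ and~$P_{2i}$ do so.
The output neuron gives weight one to the value~$P_k$, and all remaining weights are zero.
Width $2^{l-1}$ suffices for this, and $L[\Theta_k]=2-\lambda_k$.

By~\eqref{eq:levels}, a descent path from~$\Theta_2$ stays in $E_1\cup E_2$.
These sets are closed and disjoint, so that the path never enters~$E_1$.
Its objective value therefore remains $2-\lambda_2>L[\Theta_1]$, and $\Theta_2$ is a confined point.
Finally, $L$ attains its minimum, because it is continuous and $\M$ is compact.
\end{proof}

\end{document}
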